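# On Computing the Least Number of Separated Nonconvex Variables under Changes of Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a function $f$ on $R^n$, let $\nu(f)$ be the least $p$ such that a smooth change of coordinates turns $f$ into a convex function plus a function of $p$ variables. We determine how well $\nu(f)$ can be estimated when $f$ is a coercive polynomial with rational coefficients and nondegenerate critical points. For $6\le p<p'$, an algorithm distinguishing $\nu(f)\le p$ from $\nu(f)\ge p'$ exists if and only if $p'>2p$. The impossibility holds in every fixed dimension $n\ge 2p+1$, and it persists when continuous changes of coordinates are allowed.

**Key words.** Global optimization, separated nonconvex variables, hidden convexity, Morse index, undecidability.

## Introduction

Following Tuy [15], an objective function is said to have separated nonconvex variables if it has the form

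$$F(x,y)+g(x),\qquad x\in R^p,\ y\in R^q,\tag{1}$$

with $F$ convex and $g$ continuous. The algorithms of [15] branch on the nonconvex variables only, so their cost is governed by $p$. There the splitting is supplied with the data. It depends, however, on the coordinates. For instance, $\log(1+\|z\|^2)$ is convex along no line, yet a smooth substitution turns it into $\|y\|^2$. It is therefore natural to ask whether a preprocessing routine could tell, at least roughly, how small $p$ can be made.

Let $\nu(f)$ be the least $p$ for which $f\circ\Phi$ has the form (1) for some diffeomorphism $\Phi$ of $R^n$. Call $f:R^n\to R$ *admissible* if it is smooth and coercive and has finitely many critical points, all nondegenerate. Let $\kappa(f)$ be the largest index (number of negative eigenvalues of the Hessian) of a critical point. All polynomials below have rational coefficients, so that their $\kappa$ is computable by quantifier elimination [1]. We shall see that

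$$\kappa(f)\le\nu(f)\le\max\{2\kappa(f),6\}.\tag{2}$$

The purpose of this paper is to show that no algorithm improves on this estimate in the worst case. *For fixed $p\ge6$ and $n\ge2p+1$, it is undecidable whether an admissible polynomial in $n$ variables has $\nu(f)=p$ or $\nu(f)=2p$, even if one of the two is known to hold.*

Earlier normal forms in optimization concern functions all of whose critical points are minimizers. An admissible function with a single critical point is a convex quadratic in suitable coordinates, so the condition $\nu(f)=0$ is decidable. For this and more general results see Grüne–Sontag–Wirth [6] and Boumal–Criscitiello–Rebjock [3]. The upper bound in (2) is a counterpart for functions of Stallings' embedding theorem (see [5]) and of Wall's theory of thickenings [17], and we prove it by the same classical methods. The closest undecidability results are Novikov's theorem on the recognition of spheres (see [16], and [14] for algebraic hypersurfaces) and its consequence for embeddings of complexes in codimension at most one [10]. We know of no earlier result of this kind that gives a multiplicative gap in the dimension.

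Part I gives conditions under which nonconvex variables can be removed. Besides (2), it shows that critical points which cancel in homology cost no more variables than their index. Part II builds functions in which this cancellation can be used exactly when a certain group is trivial. Two ideas there are borrowed: Novikov's use of universal central extensions, and the obstruction of Bestvina–Kapovich–Kleiner [2] to group actions on manifolds of small dimension.

We take for granted elementary Morse theory, isotopy extension, tubular neighbourhoods, and the following standard facts (see [8], [12], [13]).

- **(F1)** If a compact $d$-manifold $W$ is built from handles of index at most $k$, then $(W,\partial W)$ is $(d-k-1)$-connected.
- **(F2)** A map of a finite disjoint union of spheres of dimension at most $j$ into a $d$-manifold is homotopic to an embedding if $d\ge2j+1$. Homotopic embeddings are ambient isotopic if $d\ge2j+2$.
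- **(F3)** If $j<r\le r'$, then $\pi_jGL(r)\to\pi_jGL(r')$ is onto, and stably trivial bundles of rank $r$ over $S^j$ are trivial.
- **(F4)** A compact contractible manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a disc.

Homology has integer coefficients. We write $M_a=\{f\le a\}$ and $q=n-p$.

## I. Removing Nonconvex Variables

Throughout this part $f$ is admissible and $p<n$.

### I.1. CORES

DEFINITION. Let $a$ be a regular value of $f$. A *$p$-core at level $a$* is a compact $p$-dimensional submanifold $N\subset M_a$ with trivial normal bundle and $\partial N=N\cap\partial M_a$, such that:

(i) the critical points of $f|N$ are exactly those of $f$ in $M_a$;

(ii) around each of them there are coordinates $(u,v,y)\in R^\lambda\times R^{p-\lambda}\times R^q$ in which $N=\{y=0\}$ and

$$f=\text{const}-\|u\|^2+\|v\|^2+\|y\|^2.\tag{3}$$

At a critical value, the sublevel sets of $f|N$ and of $f$ acquire the same cells $\{v=y=0\}$. By induction, the inclusion $N\subset M_a$ is therefore a homotopy equivalence. A core can be prolonged over any interval of regular values by a flow transverse to the level sets.

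LEMMA 1. *Suppose that, at a level above all critical values, $f$ has a $p$-core diffeomorphic to a disc. Then there is a diffeomorphism $\Phi$ of $R^n$ such that*

$$f(\Phi(x,y))=g(x)+\|y\|^2,\qquad x\in R^p,\ y\in R^q.\tag{4}$$

*Proof.* Prolong the core to a properly embedded submanifold $N\cong R^p$. Put $g=f|N$ and $f_0(x,y)=g(x)+\|y\|^2$ on $N\times R^q$. Choose a Riemannian metric that is Euclidean in the charts (3), and an orthonormal framing of the normal bundle of $N$ that is constant near the critical points. They give a tubular neighbourhood $\tau:N\times R^q\to R^n$ with $f\circ\tau=f_0$ near the critical points.

Let $\xi=-\mu\cdot(\nabla g(x),y)$, where the smooth function $\mu>0$ is so small that $|\xi f_0|\le1$ and $|\xi(f\circ\tau)|\le1$. In some neighbourhood $O$ of $N\times\{0\}$ we have $\xi(f\circ\tau)<0$ except at the critical points. Since $g$ is proper, there is a positive, continuous, nonincreasing function $\rho$ such that

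$$V=\{(x,y):\|y\|\le\rho(g(x))\}\subset O,\qquad |f\circ\tau-g|\le1\ \text{ on } V.$$

The set $V$ is forward invariant under $\xi$, and $\tau(V)$ is closed in $R^n$. By a partition of unity, extend $\tau_*\xi$ from $\tau(V)$ to a field $\eta$ on $R^n$ with $-1\le\eta f<0$ off the critical points.

Both fields are complete, because $f_0$ and $f$ are proper. Every trajectory tends to a critical point, and so enters the interior of $V$ or of $\tau(V)$. Hence, denoting the flows by $\xi_t,\eta_t$, the formula

$$\Psi=\eta_{-t}\circ\tau\circ\xi_t\qquad(t\text{ large, depending on the point})$$

defines a diffeomorphism $N\times R^q\to R^n$ that carries $\xi$ to $\eta$. The function $f_1=f\circ\Psi$ is proper, equals $f_0$ near the critical points, and satisfies $\xi f_1<0$ off them.

Put $f_s=(1-s)f_0+sf_1$ and $\zeta_s=\dfrac{f_0-f_1}{\xi f_s}\,\xi$. This field is smooth, being zero near the critical points. Along a solution of $z'(s)=\zeta_s(z(s))$ the value $f_s(z(s))$ is constant. The solution thus stays in a compact sublevel set of $\min\{f_0,f_1\}$ and exists for $0\le s\le1$. The time-one map $\Theta$ satisfies $f_1\circ\Theta=f_0$, and we take $\Phi=\Psi\circ\Theta$. □

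### I.2. PASSING A CRITICAL VALUE

Assume that $n\ge2\kappa(f)+1$. Let $c$ be a critical value, with critical points $z_1,\dots,z_m$ of indices $\lambda_l\le p$. Choose charts satisfying (3), and a vector field that increases $f$ off the critical points and equals $(-u,v,y)$ in the charts. Let $a=c-\varepsilon$ and $b=c+\varepsilon$ with $\varepsilon$ small. The descending sphere $\Sigma_l=\{v=y=0\}\cap\partial M_a$ of $z_l$ is framed in $\partial M_a$ by the coordinates $(v,y)$.

Let $N$ be a $p$-core at level $a$, with a chosen normal framing. Let $S_1,\dots,S_m$ be disjoint framed spheres in $\partial N$ such that $S_l$ is homotopic to $\Sigma_l$ in $M_a$. Appending the framing of $N$, we may regard $S_l$ as framed in $\partial M_a$. By (F1) the homotopies can be pushed into $\partial M_a$. By (F2) there is then an isotopy of $\partial M_a$ carrying every $S_l$ to $\Sigma_l$. After this isotopy the two framings differ by a map

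$$\theta_l:S^{\lambda_l-1}\to GL(n-\lambda_l).$$

When $\lambda_l=0$ the spheres are empty and no condition arises below.

LEMMA 2. *If every $\theta_l$ is homotopic to a constant, then $f$ has a $p$-core at level $b$. It is obtained from an isotopic copy of $N$ by attaching, for each $l$, a handle through $z_l$ along the framed sphere $S_l$.*

*Proof.* After an orthogonal change of the coordinates $(v,y)$, each $\theta_l$ is homotopic to the identity matrix. By uniqueness of tubular neighbourhoods, we can continue the isotopy until, near each $\Sigma_l$, the manifold $\partial N$ coincides with $\{y=0\}$ and the framings of $S_l$ and $N$ are given by $v$ and $y$. Insert the track of this isotopy into a collar just below level $a$, so that $N$ consists of trajectories near its boundary.

Now add to $N$, up to level $b$, the trajectories issuing from $\partial N$ and the discs $\{u=y=0\}$. Away from the ascending discs $\{u=0\}$, the added set is the inverse image of $\partial N$ under the projection along trajectories, so it is a submanifold. A point near an ascending disc, with $u\ne0$, flows back to a point near $\Sigma_l$, and the flow multiplies $y$ by a positive scalar. So near the ascending discs the added set is exactly $\{y=0\}$. For the same reason the transported framing is there a positive multiple of the coordinate framing, and it extends after normalization. As the field is tangent to the new submanifold, the restriction of $f$ has no further critical points. Its handles are attached along the $\Sigma_l$ with the framings $v$, as claimed. □

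LEMMA 3. *Let $p\ge6$ and $n\ge2\kappa(f)+1$. Let $a$ be a regular value such that all critical points in $M_a$ have index at most $p/2$. Then $f$ has a $p$-core at level $a$. If $M_a$ is contractible, this core is a disc.*

*Proof.* Start with the empty core and pass the critical values in turn. At each step the current core $N$ is homotopy equivalent to the sublevel set. By (F1) and (F2), the $\Sigma_l$ are homotopic to disjoint embedded spheres $S_l\subset\partial N$.

Since $N$ has trivial normal bundle in $R^n$, the normal bundle of $S_l$ in $\partial N$ is stably trivial. Its rank $p-\lambda_l$ exceeds $\lambda_l-1$, so it is trivial. A change of its framing multiplies $\theta_l$ by an arbitrary map into $GL(p-\lambda_l)$. By (F3) we can make $\theta_l$ homotopic to a constant, and Lemma 2 applies.

If $M_a$ is contractible, so is the final core. Its boundary is simply connected by (F1), and (F4) applies. □

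THEOREM 1. *Every admissible function satisfies (2).*

*Proof.* If $f\circ\Phi$ has the form (1), its Hessian is positive semidefinite on the $y$-space. So all indices are at most $p$, and $\kappa(f)\le\nu(f)$. For the other inequality let $p=\max\{2\kappa(f),6\}$. There is nothing to prove if $n\le p$. Otherwise apply Lemma 3 at a level above all critical values, where $M_a$ is contractible, and then Lemma 1. □

### I.3. BLOCKS

DEFINITION. Two consecutive critical values $c<c'$ form an *$i$-block* if the critical points on these levels can be listed as $z_1,\dots,z_m$, of index $i$, and $z_1',\dots,z_m'$, of index $i+1$, so that for each $l$ the inclusion

$$\{f<c\}\cup\{z_l\}\ \subset\ \{f<c'\}\cup\{z_l'\}\tag{5}$$

induces the zero map on $H_i$.

To interpret this, take regular values $a$ just below $c$ and $b$ just below $c'$. Suppose that $i\ge2$ and that $M_a$ is acyclic, that is, has the homology of a point. By excision in a Morse chart, the two sets in (5) have the homology of $M_a$ and $M_b$ with the descending discs of $z_l$ and $z_l'$ attached, respectively. The descending discs of the $z_l$ give a basis $s_1,\dots,s_m$ of $H_i(M_b)\cong H_i(M_b,M_a)$. The condition says that $s_l$ is a multiple of the class of the descending sphere $\Sigma_l'$ of $z_l'$. Thus it is equivalent to

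$$[\Sigma_l']=\pm s_l\qquad(l=1,\dots,m).\tag{6}$$

THEOREM 2. *Let $p\ge6$ and $n\ge2p+1$. Let $a$ be a regular value such that $M_a$ is contractible and contains no critical point of index greater than $3$. Suppose that the critical values above $a$ fall into consecutive pairs, each an $i$-block for some $i$ with $2\le i\le p-1$. Then $f$ can be brought to the form (4). In particular, $\nu(f)\le p$.*

*Proof.* We have $\kappa(f)\le p$, so Section I.2 applies. By Lemma 3 there is a $p$-core at level $a$ which is a disc. In view of Lemma 1, it suffices to show that a disc core $N$ just below an $i$-block $c<c'$ yields a disc core just above it.

*Passing $c$.* Choose disjoint small $i$-discs $\Delta_1,\dots,\Delta_m\subset\partial N$. Frame $S_l=\partial\Delta_l$ by its normal in $\Delta_l$, followed by a normal framing of $\Delta_l$ in $\partial N$. The sublevel set is contractible, so $S_l$ is homotopic to $\Sigma_l$.

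After the isotopy, $\Delta_l$ and the descending disc of $z_l$ form, on smoothing, an $i$-sphere in $R^n$ whose normal bundle has clutching function $\theta_l^{\pm1}$. This bundle is stably trivial and has rank $n-i>i$, so it is trivial. Hence $\theta_l$ is homotopic to a constant. Lemma 2 gives a core $W$, which is the boundary connected sum of $m$ copies of $S^i\times D^{p-i}$.

*Passing $c'$.* Let $S_l'=S^i\times\{\text{point}\}\subset\partial W$ lie in the $l$-th summand, and give it the product framing. (For $i=p-1$, $W$ is a disc with $m$ holes, and $S_l'$ is the boundary of the $l$-th hole.) Handles attached along the $S_l'$ cancel the previous ones and restore the disc.

The sphere $S_l'$ runs once over the $l$-th handle and misses the others, so its class is $\pm s_l$. The sublevel set is homotopy equivalent to a wedge of $i$-spheres, with $i\ge2$. By (6) and the Hurewicz theorem, $S_l'$, suitably oriented, is homotopic to $\Sigma_l'$.

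Let $\theta_l'$ be the resulting differences of framings. Since $q>i$, they are homotopic to maps into $GL(q)$, by (F3). We may change the normal framing of $W$ by any map $W\to GL(q)$. As $W$ is homotopy equivalent to the wedge of the $S_l'$, one such change makes all $\theta_l'$ homotopic to constants. Lemma 2 now gives a disc core above $c'$. □

## II. Undecidability

We now fix $p\ge6$ and $n\ge2p+1$. We shall show that if $M_a$ in Theorem 2 is only acyclic, then $\nu(f)$ may be as large as $2p$.

### II.1. AN OBSTRUCTION

In the torus $R^5/Z^5$, let $Y_0$ be the union of the four $2$-tori spanned by

$$\{e_1,e_2\},\quad\{e_1,e_3\},\quad\{e_2,e_4\},\quad\{e_1+e_2,e_5\}.$$

In $R^2/Z^2$, let $E$ be the figure eight formed by the two coordinate circles. Put

$$Y=Y_0\times E^{p-2}\subset R^d/Z^d,\qquad d=2p+1.$$

The next lemma is an elementary variant of the obstruction in [2].

LEMMA 4. *Let $f$ be continuous, and suppose that some map $Y\to\{f<b\}$ is injective on fundamental groups. If $\Phi:R^r\times R^{n-r}\to R^n$ is a homeomorphism and $f(\Phi(x,y))$ is convex in $y$, then $r\ge2p$.*

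*Proof.* We first construct a continuous, positively homogeneous map $\sigma:R^{2p}\to R^d$ whose image projects into $Y$ and which satisfies

$$\sigma(u)\ne\sigma(-u)\qquad(u\ne0).\tag{7}$$

Let $T=Re_1\cup R_+e_2\subset R^2$, a union of three rays. Divide the plane into three sectors of angle $2\pi/3$, and map the $j$-th sector to the $j$-th ray by the distance to the boundary of the sector. No closed sector contains a pair of opposite nonzero points, so this map $\gamma:R^2\to T$ has property (7).

Let $C\subset R^5$ be the union of the plane $Re_1+Re_2$ and the half-planes

$$Re_1+R_+e_3,\qquad Re_2+R_+e_4,\qquad R(e_1+e_2)+R_+e_5.$$

It meets the unit sphere in a hexagon with its three long diagonals, which is the complete bipartite graph $K_{3,3}$. The set $T\times T$ is also a cone over $K_{3,3}$. So there is a positively homogeneous homeomorphism $T^p\to C\times T^{p-2}$. Its composition with $\gamma\times\dots\times\gamma$ is the required $\sigma$.

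Now suppose that $r<2p$. The open set $\Phi^{-1}\{f<b\}$ has convex fibres over its projection $U\subset R^r$. A partition of unity gives a continuous section, onto which the set deforms linearly. Multiplying $U$ by a Euclidean space and passing to a component, we obtain a map $\psi$ from $Y$ to a connected open set $U'\subset R^{2p-1}$ which is injective on $\pi_1$.

Pass to universal covers. We get $\tilde\psi:\tilde Y\to\tilde U'$, a lift $j:\tilde Y\to R^d$ of the inclusion of $Y$, and $\tilde\sigma:R^{2p}\to\tilde Y$ with $j\tilde\sigma=\sigma$. The map $j$ is equivariant with respect to a homomorphism $\chi:\pi_1Y\to Z^d$.

By a theorem of Conner and Floyd [4], a null-homotopic map of $S^k$ into a smooth $k$-manifold identifies some pair of antipodes. (The number of such pairs, counted transversally modulo $2$, is a homotopy invariant. It equals $1$ for the orthogonal projection of $S^k$ into a chart.) Hence on every sphere about the origin of $R^{2p}$ there is a point $u$ with $\tilde\psi\tilde\sigma(u)=\tilde\psi\tilde\sigma(-u)$.

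Fix a compact set $D\subset\tilde Y$ whose translates cover $\tilde Y$. Write $\tilde\sigma(u)=h\omega$ and $\tilde\sigma(-u)=h'\omega'$, with $h,h'\in\pi_1Y$ and $\omega,\omega'\in D$. The deck transformation $\psi_*(h^{-1}h')$ takes a point of the compact set $\tilde\psi(D)$ into that set. Since $\psi_*$ is injective, $h^{-1}h'$ belongs to a finite set independent of $u$. Therefore

$$\sigma(-u)-\sigma(u)=\chi(h^{-1}h')+j(\omega')-j(\omega)$$

is bounded independently of $\|u\|$. This contradicts (7) and homogeneity. □

### II.2. A FAMILY OF COMPLEXES

The complex of a group presentation has one vertex $o$, a $1$-cell for each generator and a $2$-cell for each relator. Its boundary matrix is the matrix of exponent sums.

LEMMA 5. *There is a finite presentation complex $A$ whose boundary matrix is the identity, together with a map $Y_0\to A$ and an inclusion of $E$ as a subcomplex, both injective on $\pi_1$.*

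*Proof.* Begin with Higman's presentation

$$\langle a_1,\dots,a_4\mid a_l^{-1}a_{l+1}a_l=a_{l+1}^2,\ \ l \bmod 4\rangle.$$

Its boundary matrix is unimodular, and $h_1=a_1$ has infinite order [7].

Given an element $h$ of infinite order, adjoin a generator $t$ and the relation $hth=tht$. The matrix remains square and unimodular. The new group is the amalgam of the old one with the braid group $\langle s,t\mid sts=tst\rangle$ along $h=s$. In the braid group, $(st)^3$ generates the infinite cyclic centre and $s$ has infinite order modulo the centre. So $h$ and $h^*=(ht)^3$ form a basis of a subgroup $Z^2$.

Apply this operation to $h_1$, and put $h_2=h_1^*$. Then apply it three more times, to $h_1$, $h_2$ and $h_1h_2$, obtaining $h_3$, $h_4$ and $h_5$. By the normal form theorem for amalgams, subgroups of the two factors that contain the amalgamated subgroup generate their own amalgam. Hence $h_1,\dots,h_5$ generate the amalgam of $\langle h_1,h_2\rangle$ with three copies of $Z^2$, along $h_1$, $h_2$ and $h_1h_2$. This group is $\pi_1Y_0$. Since $Y_0$ is a $2$-complex, its inclusion is induced by a map.

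Setting $h_1=h_2=h_5=1$ maps this subgroup onto the free group on $h_3,h_4$, so these two elements generate a free group. Adjoin two generators, with relations making them equal to $h_3$ and $h_4$. Their $1$-cells form $E$. Finally, multiplying, inverting and permuting relators reduces the unimodular boundary matrix to the identity without changing the group. □

Fix a finitely presented group $\Lambda$ with unsolvable word problem. The Adian–Rabin construction ([11], Lemma 3.6) takes a word $w$ in the generators of $\Lambda$ and adds finitely many generators and relators to the presentation of $\pi_1A*\Lambda$. The resulting group $G_w$ is trivial if $w=1$, while $\pi_1A*\Lambda\to G_w$ is injective if $w\ne1$.

One can decide whether $G_w$ is perfect, and if it is not, then $w\ne1$. So the question whether $w=1$ remains undecidable for the words with $G_w$ perfect. We consider only these words.

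LEMMA 6. *From $w$ one can construct a finite acyclic complex $B\supset A$ of dimension at most $3$, such that $B$ is contractible if $w=1$ and $\pi_1A\to\pi_1B$ is injective if $w\ne1$.*

*Proof.* This is the passage to the universal central extension. Let $x_l$ and $\rho_j$ be the generators and relators of $G_w$. As $G_w$ is perfect, we can find for each $l$ a product $\omega_l$ of the $\rho_j^{\pm1}$ with the same exponent sums as $x_l$. For the generators of $A$ we take the relators of $A$. Let $B'\supset A$ be the complex of the presentation

$$G'=\langle x_l\mid\omega_l,\ [x_l,\rho_j]\ \text{ for all }l,j\rangle.$$

The group $G'$ is perfect and maps onto $G_w$ with central kernel. Thus it is trivial if $w=1$, and $\pi_1A$ injects into it if $w\ne1$.

Write $G_w=\mathcal F/\mathcal R$ and $G'=\mathcal F/\mathcal R'$, with $\mathcal F$ free on the $x_l$. Then $\mathcal R'$ is generated by the $\omega_l$ and $[\mathcal F,\mathcal R]$, so $\mathcal R'\cap[\mathcal F,\mathcal F]=[\mathcal F,\mathcal R]$. Modulo $[\mathcal F,\mathcal R']$, this subgroup is central. Hence, for $\rho\in\mathcal R$, the map $x\mapsto[x,\rho]$ becomes a homomorphism into an abelian group. It vanishes on all $\omega_l$, and so is trivial. Consequently $[\mathcal F,\mathcal R]=[\mathcal F,\mathcal R']$, and Hopf's formula gives $H_2(G')=0$.

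By the exact sequence $\pi_2B'\to H_2(B')\to H_2(G')\to0$, a basis of the free abelian group $H_2(B')$ is represented by maps of spheres. They can be found by searching through simplicial maps. Attaching $3$-cells along them gives an acyclic complex $B$ with fundamental group $G'$. □

By an *$i$-extension* of a complex we mean the attachment of $m$ cells of dimension $i$, followed by $m$ cells of dimension $i+1$, such that the incidence matrix between the new cells is diagonal with entries $\pm1$. This preserves acyclicity.

LEMMA 7. *From $w$ one can construct finite complexes $L\subset X\subset K$ with the following properties.*

(i) *$L$ is acyclic, of dimension at most $3$, and contractible if $w=1$.*

(ii) *$K$ is contractible and has dimension $p$. It is obtained from $L$ by a sequence of $i$-extensions with $2\le i\le p-1$, and $X$ is one of the stages.*

(iii) *If $w\ne1$, some map $Y\to X$ is injective on $\pi_1$.*

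*Proof.* In the product $B^{p-1}$, let $L$ be the wedge of the $p-1$ factors. It satisfies (i). Put

$$X=L\cup\bigcup_{t=1}^{p-1}\{o\}^{t-1}\times A\times E^{p-1-t}.$$

If $w\ne1$, the composite $Y\to A\times E^{p-2}\subset X\subset B^{p-1}$ is injective on $\pi_1$, by Lemmas 5 and 6. This proves (iii).

Every cell of $X$ outside $L$ can be written uniquely as $\{o\}^{t-1}\times e\times\delta$. Here $e$ is a $1$-cell or a $2$-cell of $A$, and $\delta$ is a cell of $E^{p-1-t}$ of dimension $k$, with $1\le k\le p-2$. Collect these cells into families with the same $(t,\delta)$, and attach the families in order of increasing $k$.

The faces coming from $e\times\partial\delta$ and from $o\times\delta$ lie in $L$ or in families with smaller $k$. Within a family, the incidence matrix is the boundary matrix of $A$. So each family is a $(k+1)$-extension, and $X$ is acyclic of dimension $p$.

Finally, as in Kervaire [9], attach $2$-cells along generators of $\pi_1X$. The result is simply connected, and its second homology has a basis corresponding to the new cells. By the Hurewicz theorem we can attach $3$-cells along this basis. This is a $2$-extension. The resulting complex $K$ is simply connected and acyclic, hence contractible. □

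### II.3. PASSAGE TO POLYNOMIALS

LEMMA 8. *Let $\emptyset=K_0\subset K_1\subset\dots\subset K_r$ be finite complexes of dimension at most $p$, with $K_r$ contractible and all new cells of $K_s$ attached to $K_{s-1}$. There is an admissible polynomial $f$ on $R^n$ whose critical points $z_e$ correspond to the cells $e$, such that:*

(i) *if $e$ is attached at step $s$, then $z_e$ has index $\dim e$ and $f(z_e)=s$;*

(ii) *$M_{s+1/2}$ is homotopy equivalent to $K_s$;*

(iii) *there are isomorphisms $H_*(\{f<s\}\cup\{z_e\})\cong H_*(K_{s-1}\cup e)$, for $e$ attached at step $s$, compatible with inclusions.*

*Proof.* We build parallelizable compact $n$-manifolds $W_s$, homotopy equivalent to $K_s$, with one handle for each cell. By (F1)–(F3), the attaching maps at step $s$ can be represented by disjoint spheres in $\partial W_{s-1}$ with trivial normal bundles. The obstruction to extending the parallelization over a handle of index $\lambda$ lies in $\pi_{\lambda-1}GL(n)$. By (F3) it can be removed by changing the framing of the attaching sphere.

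By (F1) and (F4), $W_r$ is diffeomorphic to the unit ball. The handles give a Morse function $\varphi$ on it with properties (i)–(iii), equal to $r+1/2$ on the boundary. By uniqueness of collars we may assume that $\varphi=\|z\|^2+r-1/2$ near the boundary, and we extend it to $R^n$ by this formula. A further diffeomorphism, supported inside the ball, makes all $z_e$ rational.

Let $P$ be a polynomial that is $C^2$-close to $\varphi$ on $\{\|z\|\le3\}$, and put

$$f=P+(\|z\|^2/4)^k+Q.$$

Here $Q$ is a correction, given by a fixed rational Hermite interpolation formula, which makes $f(z_e)=\varphi(z_e)$ and $\nabla f(z_e)=0$. Its degree is bounded, and its coefficients are as small as we wish if $P$ is close enough to $\varphi$ and $k$ is large.

Then $f$ is $C^2$-close to $\varphi$ on the unit ball. Its radial derivative is positive for $1\le\|z\|\le3$, because that of $P+Q$ is. For large $k$ it is also positive for $\|z\|\ge3$, where the middle term dominates. Hence all the functions $f_t=(1-t)\varphi+tf$, $0\le t\le1$, are admissible, with the same critical points, critical values and indices.

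Since $\varphi-f$ and its gradient vanish at the $z_e$, the field $(\varphi-f)\nabla f_t/\|\nabla f_t\|^2$, extended by zero at these points, is locally Lipschitz. As in Lemma 1, its flow gives a homeomorphism $\Theta$ with $f\circ\Theta=\varphi$ that fixes the $z_e$. So $f$ inherits (ii) and (iii). □

This proof need not be effective, because a suitable polynomial can be found by search.

ALGORITHM

*Initialization.* Given $w$, compute finite simplicial complexes homotopy equivalent to the complexes $L$ and $X$ of Lemma 7.

*Search.* Enumerate all triples $(f,a,b)$, where $f$ is a polynomial in $n$ variables and $a,b$ are rational. Run the following tests on all triples in interleaved fashion, and output the polynomial of the first triple to pass.

(1) $f$ is admissible, $\kappa(f)=p$, the values $a,b$ are regular, and all critical points in $M_a$ have index at most $3$.

(2) The critical values above $a$ fall into consecutive pairs, each an $i$-block with $2\le i\le p-1$.

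(3) $M_a$ is homotopy equivalent to $L$, and $M_b$ to $X$.

LEMMA 9. *The algorithm terminates for every $w$. Its output satisfies $\nu(f)=p$ if $w=1$, and $\nu(f)=2p$ if $w\ne1$.*

*Proof.* Test (1) is decidable by quantifier elimination. The sets in (5) are bounded and semialgebraic, with real algebraic coefficients. They can be triangulated simultaneously and effectively [1], so test (2) is decidable. Test (3) halts whenever its answer is positive: triangulate $M_a$ and $M_b$, and search for simplicial maps and homotopies on iterated subdivisions.

Filter $K$ by the skeleta of $L$ and then by the two halves of each extension, and apply Lemma 8. Every $i$-extension starts from an acyclic complex, so by Lemma 8(iii) it gives an $i$-block. Hence some triple passes all three tests.

Consider any triple that passes. If $w=1$, then $M_a$ is contractible, and Theorem 2 gives $\nu(f)\le p$. If $w\ne1$, then $\{f<b\}$ is homotopy equivalent to $X$, and Lemmas 7(iii) and 4 give $\nu(f)\ge2p$. In both cases $p\le\nu(f)\le2p$ by Theorem 1. □

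THEOREM 3. *Let $p\ge6$ and $n\ge2p+1$ be fixed. There is no algorithm which determines $\nu(f)$ for all admissible polynomials $f$ in $n$ variables with $\kappa(f)=p$ and $\nu(f)\in\{p,2p\}$.*

*Proof.* By Lemma 9, such an algorithm would decide whether $w=1$. □

COROLLARY. *Let $6\le p<p'$. An algorithm that distinguishes admissible polynomials with $\nu(f)\le p$ from those with $\nu(f)\ge p'$, in any number of variables, exists if and only if $p'>2p$.*

*Proof.* For $p'\le2p$ use Theorem 3. For $p'>2p$ compute $\kappa(f)$. By Theorem 1, $\kappa(f)\le p$ excludes $\nu(f)\ge p'$, while $\kappa(f)>p$ excludes $\nu(f)\le p$. □

REMARKS. (i) On admissible polynomials with $\nu(f)\ge6$, the computable number $\max\{2\kappa(f),6\}$ lies between $\nu(f)$ and $2\nu(f)$. By Theorem 3, no computable estimate lies between $\nu(f)$ and $2\nu(f)-1$ on all of them.

(ii) Theorem 3 does not depend on the details of the definition of $\nu$. When $w=1$, a diffeomorphism produces the very special form (4). When $w\ne1$, Lemma 4 excludes fewer than $2p$ nonconvex variables even if homeomorphisms are allowed and only convexity in $y$ is required.

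## Conclusion

We have studied the least number of nonconvex variables that an admissible polynomial retains under changes of coordinates. Apart from small values, the Hessians at the critical points determine this number within a factor of two, and no algorithm can guarantee a smaller factor. The global minimum of such a polynomial is computable, so finding the coordinates best suited to a decomposition method is harder than the minimization itself.

Our argument does not settle whether $\nu(f)\le p$ is decidable for $1\le p\le5$. It also gives no bound on the degrees of the polynomials, so the case of fixed degree and growing dimension remains open.
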